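# A Two-Thirds Law for Block Decoupling in Regular Linear Vector Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura and Tanaka argued by the replica method that a fixed block of $L$ inputs of an $N$-output linear vector channel behaves as if sent over $L$ scalar Gaussian channels, whatever its joint prior. We ask how fast $L$ may grow if the prior is to remain arbitrary, subject to a peak power constraint. We assume a matched detector, Gaussian signatures for the block, and regular interference, such as Gaussian noise plus log-concave interference of bounded power. The joint law of the block and any fixed number of posterior samples is then within $O(L^{3/2}/N+\sqrt{L/N})$ of the scalar-channel law in total variation, uniformly in the prior. When the noise, the other inputs and the matrix are Gaussian, the threshold $N^{2/3}$ is sharp, even if the scalar channels are tuned to the prior. In that system the threshold falls to exactly $N^{1/2}$ if the detector may postulate a wrong block prior.

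## I. Introduction

The decoupling principle replaces a large randomly spread CDMA or MIMO channel by a bank of scalar Gaussian channels [2]–[4]. Nakamura and Tanaka [1] derived a microscopic form of it under replica symmetry. They considered the joint law of $L$ inputs and a posterior sample of them, averaged over the channel matrix. These $L$ inputs may have an arbitrary joint prior, so they may form a codeword. The statement is made for $L\ll K$, where $K$ is the number of inputs, and the derivation keeps $L$ fixed. How long can the codeword be?

The rigorous results known to us do not answer this. The formulas for mutual information and mean squared error [5], [6], and the Gaussian comparison theorems of [10], concern macroscopic quantities. Barbier and Panchenko [7] obtain factorization for finitely many coordinates of a perturbed model. Two works are closer. Sáenz and Sur [8] identify the posterior marginals of a fixed number of coordinates, for strongly log-concave product priors that may be mismatched. Van den Boom, Reeves and Dunson [9] allow an arbitrary block prior, with an error bound that grows exponentially in the block size.

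One might expect the answer $\sqrt N$, because the cross-correlations of the block's signatures add a term of typical size $L/\sqrt N$ to the log-likelihood. We show that, for a matched detector and regular interference, decoupling continues up to $o(N^{2/3})$ for every prior with bounded peak power. For an otherwise Gaussian system we show that this range is optimal, and that $\sqrt N$ is the correct answer under a mismatched block prior.

The exponent $2/3$ has a classical relative in Portnoy's condition for approximating likelihood ratio statistics [11]. Our main estimate, Lemma 4, is a quantitative form of stochastic stability [12], proved by integration by parts in the manner of [13]. We also use Lindeberg replacement as in [14], the log-Sobolev approach to Laplace approximation [15], and Ruelle's Poisson weights [16].

## II. Linear Vector Channel with a Tagged Block

Split the inputs into a block $x\in\mathbb R^L$ and an independent remainder $x'\in\mathbb R^{K-L}$. Write the channel matrix as $(H,H')/\sqrt N$, and put
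$$\eta=Hx/\sqrt N,\qquad u=H'x'/\sqrt N .$$
Given these vectors, the outputs $y_1,\dots,y_N$ are independent with densities $\rho(y_\mu|u_\mu+\eta_\mu)$. The detector knows $y,H,H'$. The prior $\pi$ of $x$ is any probability measure on
$$\mathcal B=\{x:|x|^2\le PL\}.$$

For now $H'$ is fixed and $H$ is random. Let $\mathcal P^n$ be the joint law of the true block and $n-1$ conditionally independent posterior samples, averaged over $H$. Let $\mathcal P^n_E$ be the corresponding law for the *bank*
$$z=\sqrt E\,x+\zeta,\qquad \zeta\sim\mathcal N(0,I_L).$$
For $n=2$ these are the matched versions of the two laws compared in [1]. We write $d$ for total variation distance, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

The remainder enters only through
$$p(y|\eta)=\mathsf E_u\prod_\mu\rho(y_\mu|u_\mu+\eta_\mu)=e^{-V_y(\eta)} .$$
Define
$$g(y)=-\nabla V_y(0),\qquad E=\frac1N\,\mathsf E_{y\sim p(\cdot|0)}|g(y)|^2 .$$
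Thus $E$ is the Fisher information per output. We call the interference *regular* with constant $B\ge1$ if the following hold.

- **(A1)** The density $\rho$ is positive and $C^4$ in its input, and $\int|\rho^{(j)}/\rho|^{4/j}\rho\,dy\le B$ for $j=1,\dots,4$ and every input.
- **(A2)** Each $V_y$ is $C^3$, with $\|\nabla^2V_y\|\le B$ and $\|\partial_c\nabla^2V_y\|_F\le B$ for all unit vectors $c$.
- **(A3)** $\operatorname{Var}|g(y)|\le B$, both under $p(\cdot|0)$ and under $\prod_\mu\rho(\cdot|v_\mu)$ for every fixed $v\in\mathbb R^N$.
- **(A4)** $E\ge1/B$.

None of these conditions involves the block.

**Proposition 1.** *In each of the following cases the interference is regular, with $B$ depending only on $\sigma$ and $\Lambda$.*

*(a) The noise is additive $\mathcal N(0,\sigma^2)$, the law of $x'$ is log-concave, and $\mathsf E|u|^2\le\Lambda N$.*

*(b) The noise is additive $\mathcal N(0,\sigma^2)$, the $x'_k$ are independent with values in $[-1,1]$, and $\|H'\|/\sqrt N\le\Lambda<\sigma$.*

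*(c) The channel is $\rho(y|v)=1/(1+e^{-yv})$ with $y=\pm1$, the vector $x'$ is centered with density $e^{-U}$, $\nabla^2U\succeq I/\Lambda$, and $\|H'\|\le\Lambda\sqrt N$.*

## III. Main Results

**Theorem 1.** *Let the interference be regular, and let $H$ have i.i.d. standard Gaussian entries. For every prior on $\mathcal B$,*
$$d(\mathcal P^n,\mathcal P^n_E)\le C\Big(\frac{L^{3/2}}N+\sqrt{\frac LN}\Big),\qquad C=C(n,P,B).\tag{1}$$
*If instead the entries are i.i.d. with first four moments $0,1,0,\kappa$, the bound holds with the extra term $C\kappa\,\mathsf E\sum_kx_k^4/N$.*

For binary codes with binary signatures, the extra term is $O(L/N)$.

**Corollary 1.** *Fix $P$ and $B$, let the interference be regular and $H$ Gaussian, and let $L=o(N^{2/3})$. Uniformly over finite codebooks in $\mathcal B$, the optimal block error probabilities of the vector channel and the bank differ by $o(1)$.*

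The average in [1] is over the whole matrix. Write $\bar{\mathcal P}^n$ and $\bar E$ for the averages of $\mathcal P^n$ and $E$ over $H'$.

**Corollary 2.** *Let the noise be additive $\mathcal N(0,\sigma^2)$, and let $x'$ be log-concave with $\mathsf Ex'x'^T\preceq\Lambda I$. Let $K\le\Lambda N$, and let $(H,H')$ have i.i.d. standard Gaussian entries. Then (1) holds for $d(\bar{\mathcal P}^n,\mathcal P^n_{\bar E})$, with $C=C(n,P,\sigma,\Lambda)$.*

By the *Gaussian system* we mean the setting of Corollary 2 with $x'\sim\mathcal N(0,I)$ and with $P,\sigma,\Lambda$ fixed. If $K/N\to\beta$ and $L/N\to0$, its parameter $\bar E$ tends to the Tse–Hanly value [2], the positive solution of $1/E=\sigma^2+\beta/(1+E)$.

**Theorem 2.** *In the Gaussian system, let $L/\sqrt N\to\infty$ and $L/N\to0$. There are priors on $\mathcal B$ and a constant $c>0$ such that, for large $N$,*
$$\inf_{E'\ge0}d(\bar{\mathcal P}^2,\mathcal P^2_{E'})\ge c\min\{1,L^{3/2}/N\}.$$

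The worst-case distance in this range therefore has exactly the order $\min\{1,L^{3/2}/N\}$.

Finally, let the detector postulate a block prior $\pi'$, with everything else matched. Let $\delta(\pi,\pi')$ be the distance between the two joint laws of the true block and one posterior sample: that of the vector channel, averaged over $(H,H')$, and that of the bank with parameter $\bar E$.

**Theorem 3.** *In the Gaussian system, $\delta(\pi,\pi')\le CL^2/N$ for all priors $\pi,\pi'$ on $\mathcal B$. If $L/\sqrt N\to\infty$ and $L/N\to0$, then for every sequence of priors $\pi$ on $\mathcal B$ there are priors $\pi'$ on $\mathcal B$ with $\delta(\pi,\pi')\to1$.*

## IV. Derivation of the Results

Subsections A–D prove (1) for Gaussian $H$. There we may assume $L^{3/2}\le N$ and $N$ large, so that $L/N$ is as small as needed. Constants may change from line to line.

### A. Replicas and preliminary estimates

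Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples $x^1,x^2,\dots$, called replicas. For a matched detector, Bayes' rule lets us treat the true block as one of them. Hence $\int f\,d\mathcal P^n=\mathsf E\langle f\rangle$.

We use the following standard facts [17]. Suppose a probability measure $\mathsf P$ is proportional to $e^{-U}$ times a log-concave measure, with $\nabla^2U\succeq I/c$. Then it satisfies the log-Sobolev and Poincaré inequalities
$$D(\mathsf Q\|\mathsf P)\le\frac c2\,\mathsf E_{\mathsf Q}\Big|\nabla\log\frac{d\mathsf Q}{d\mathsf P}\Big|^2,\qquad \operatorname{Var}f\le c\,\mathsf E|\nabla f|^2 .$$
It also satisfies Herbst's bound $\mathsf Ee^{t(f-\mathsf Ef)}\le e^{ct^2/2}$ for 1-Lipschitz $f$. For a density $e^{-U}$ with $\nabla^2U\succ0$, the Brascamp–Lieb inequality states that $\operatorname{Var}f\le\mathsf E\,\nabla f^T(\nabla^2U)^{-1}\nabla f$.

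**Lemma 1.** *If two joint laws of input and data are at distance $\epsilon$, their $n$-replica laws are at distance at most $(2n+1)\epsilon$.*

*Proof.* Combine the data law of the first with the posterior of the second. The result is within $\epsilon$ of the second joint law, hence within $2\epsilon$ of the first. So the posteriors are at mean distance at most $2\epsilon$ under the first data law. Now exchange the $n$ samples one at a time, and then the data law. ∎

Let $p_\tau$ be the law of $y$ when $\eta=\sqrt\tau h$ and $h\sim\mathcal N(0,I_N)$.

**Lemma 2.** *We have $d(p_\tau,p_{\tau'})\le C\sqrt N|\tau-\tau'|$. Moreover, for $\tau\le1$,*
$$\mathsf E_{p_\tau}\big(|g|-\sqrt{NE}\big)^2\le C(1+N\tau^2).$$

*Proof.* For a fixed input $v$, the variables $(\rho'/\rho)(y_\mu|v_\mu)$ are independent and centered, with variance at most $B$. The same holds for $\rho''/\rho$. The heat equation therefore gives
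$$\int|\partial_\tau p_\tau|\le\tfrac12\mathsf E\Big|\sum_\mu\rho''/\rho\Big|\le\tfrac12\sqrt{BN},$$
which proves the first assertion.

Put $F(v)=\mathsf E[\,|g(y)|\mid v]$. Its derivatives are covariances of $|g|$ with sums of the variables above. By (A3) and Cauchy–Schwarz,
$$|\nabla F|\le B,\qquad|\Delta F|\le B\sqrt N.\tag{2}$$
Itô's formula gives $\mathsf E(F(u+\sqrt\tau h)-F(u))^2\le C(\tau+N\tau^2)$. Also $\mathsf E(|g|-F(u+\sqrt\tau h))^2\le B$, and
$$\mathsf E(F(u)-\sqrt{NE})^2\le\mathsf E_{p_0}(|g|-\sqrt{NE})^2\le2\operatorname{Var}_{p_0}|g|\le2B.$$
The triangle inequality completes the proof. ∎

### B. Conditioning on the output

We condition on $y$ and regard the signatures $H$ as the observation. Put
$$e=g/|g|,\qquad \Gamma=\nabla^2V_y(0),\qquad \Gamma_\perp=(I-ee^T)\Gamma(I-ee^T),$$
with $e$ any fixed unit vector if $g=0$. Complete $e$ to an orthonormal basis by eigenvectors $e_1,\dots,e_{N-1}$ of $\Gamma_\perp$. Their eigenvalues satisfy $|\lambda_j|\le B$. The data $(y,H)$ are equivalent to $y$, $z=H^Te$, and the vectors $v_j=H^Te_j$.

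Define a *reference channel* as follows. Given $x$, draw $y\sim p_\tau$ with $\tau=|x|^2/N$. Then draw, independently,
$$z\sim\mathcal N(\sqrt E\,x,I_L),\qquad v_j\sim\mathcal N(0,I_L-\lambda_jxx^T/N).\tag{3}$$

**Lemma 3.** *For each $x\in\mathcal B$, the data laws of the true and reference channels are at distance at most $C(\sqrt{L/N}+L^{3/2}/N)$.*

*Proof.* They coincide if $x=0$. Otherwise put $h=Hx/|x|$. In both channels $y\sim p_\tau$, and $H(I-xx^T/|x|^2)$ has the same Gaussian law, independent of $(y,h)$. It remains to compare the laws of $h$ given $y$. These are
$$\mathsf P_y\propto e^{-|h|^2/2-V_y(\sqrt\tau h)},\qquad \mathsf Q_y=\mathcal N(\sqrt\tau\,\hat g,\Sigma),$$
where $\hat g=\sqrt{NE}\,e$ and $\Sigma=I-\tau\Gamma_\perp$. Since $\Sigma\hat g=\hat g$,
$$\nabla\log\frac{d\mathsf Q_y}{d\mathsf P_y}=\sqrt\tau(\hat g-g)+(I+\tau\Gamma-\Sigma^{-1})h+\tau Mh,\tag{4}$$
where
$$M=\int_0^1\big[\nabla^2V_y(t\sqrt\tau h)-\Gamma\big]\,dt .$$

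Under $\mathsf Q_y$, write $h=\sqrt\tau\hat g+\Sigma^{1/2}\omega$ with $\omega$ standard Gaussian. Since $g_\mu$ is a conditional mean of $\rho'/\rho$, we have $E\le B$. Hence $\mathsf E|h-\omega|^2\le C\tau N$.

The matrix in the second term of (4) equals $\tau(\Gamma-\Gamma_\perp)$ up to $O(\tau^2)$ in operator norm. The matrix $\Gamma-\Gamma_\perp$ has rank at most two and norm at most $2B$. So this term has mean square at most $C(\tau^2+\tau^3N)$.

For the third term, apply to each row $M_\mu$ the Gaussian integration by parts inequality
$$\mathsf E(M_\mu\cdot\omega-\operatorname{div}_\omega M_\mu)^2\le\mathsf E|M_\mu|^2+\mathsf E\|\nabla_\omega M_\mu\|_F^2 .$$
By (A2), $\|M\|_F\le B\sqrt\tau|h|$ and $\|\partial_{\omega_\nu}M\|_F\le C\sqrt\tau$. The right sides therefore sum to at most $C\tau N$. For a unit vector $c$, symmetry of third derivatives gives
$$\Big|\sum_\mu c_\mu\operatorname{div}_\omega M_\mu\Big|=\sqrt\tau\,\Big|\int_0^1t\operatorname{tr}\big[\Sigma^{1/2}(\partial_c\nabla^2V_y)(t\sqrt\tau h)\big]dt\Big|\le C\sqrt{\tau N}.$$
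Thus $\mathsf E|M\omega|^2\le C\tau N$. Since $\|M\|\le2B$, also $\mathsf E|Mh|^2\le C\tau N$.

The potential of $\mathsf P_y$ has Hessian at least $I/2$. The log-Sobolev inequality yields
$$D(\mathsf Q_y\|\mathsf P_y)\le C\big[\tau(|g|-\sqrt{NE})^2+\tau^2+\tau^3N\big].$$
By Lemma 2, the average over $y$ is at most $C(\tau+\tau^3N)$. Pinsker's inequality finishes the proof. ∎

### C. Stability of the scalar channels

The reference channel is an exact bank with some additional observations. The next lemma controls their effect. For a kernel $W(x^1,x^2)$, let $W^\circ$ be the kernel obtained by centering it in each argument under the posterior.

**Lemma 4.** *Consider the bank with any prior on $\mathcal B$. Put $W=(x^1\cdot x^2)^2$ and $\Theta=(PL)^{3/2}/\sqrt E$. For every function $f$ of $n$ replicas with $|f|\le1$,*
$$\Big|\sum_{a<b\le n}\mathsf E\langle f\,W^\circ(x^a,x^b)\rangle\Big|\le4n^2\Theta .$$

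The trivial bound has order $L^2$. The saving of $\sqrt L$ moves the threshold from $N^{1/2}$ to $N^{2/3}$.

*Proof.* Put $m=\langle x\rangle$, $q=|m|^2$, $\tilde x=x-m$, $A=\langle\tilde x\tilde x^T\rangle$, and $S(x)=x\cdot(z-\sqrt E\,x)$. At the true block $S=x\cdot\zeta$. Hence $\mathsf E\langle|S|\rangle\le\sqrt{PL}$, and integration by parts gives
$$\mathsf E\langle S(x)\Psi(x,z)\rangle=\mathsf E\langle x\cdot\nabla_z\Psi(x,z)\rangle.\tag{5}$$
For a function $\phi$ of one replica, $\nabla_z\langle\phi\rangle=\sqrt E\langle\phi\tilde x\rangle$. In particular $\nabla_zq=2\sqrt E\,Am$. Taking $\Psi=x\cdot m$ in (5) gives
$$\mathsf E\big[\|A\|_F^2+m^TAm\big]\le\Theta.\tag{6}$$

Set $W_0=(x^1\cdot x^2-q)^2$. Then
$$W^\circ=W_0^\circ+2q\,\tilde x^1\cdot\tilde x^2,\qquad\langle W_0\rangle=\|A\|_F^2+2m^TAm .$$
Since $\langle|W_0^\circ|\rangle\le4\langle W_0\rangle$, the terms involving $W_0^\circ$ contribute at most $4n(n-1)\Theta$.

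For the other terms, apply (5) with replica $a$ as the true block and with $\Psi$ the average of $qf$ over the other replicas. For $a\le n$ and for $a=n+1$, respectively, this gives
$$\mathsf E\langle qfS(x^a)\rangle=\sqrt E\,\mathsf E\Big\langle f\Big[q\,x^a\cdot\!\!\sum_{b\le n,\,b\ne a}\!\!\tilde x^b+2x^a\cdot Am\Big]\Big\rangle,$$
$$\mathsf E\langle qfS(x^{n+1})\rangle=\sqrt E\,\mathsf E\Big\langle f\Big[q\,m\cdot\sum_{b\le n}\tilde x^b+2m^TAm\Big]\Big\rangle .$$
Each left side is at most $(PL)^{3/2}$ in absolute value. Sum the first identity over $a\le n$ and subtract $n-1$ times the second. The terms $q\,m\cdot\tilde x^b$ cancel, leaving
$$\Big|\mathsf E\Big\langle f\Big[q\sum_{a\ne b}\tilde x^a\cdot\tilde x^b+2\sum_a\tilde x^a\cdot Am+2m^TAm\Big]\Big\rangle\Big|\le(2n-1)\Theta .$$
Finally,
$$2\langle|\tilde x\cdot Am|\rangle\le2(m^TA^3m)^{1/2}\le\|A\|_F^2+m^TAm .$$
By (6), the terms $2q\,\tilde x^a\cdot\tilde x^b$ with $a<b$ contribute at most $(3n+1)\Theta$ in total. Adding the two contributions proves the lemma. ∎

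### D. Removal of the additional observations

Start from the data $(y,z)$ of the reference channel, and reveal $v_1,\dots,v_{N-1}$ in turn. Let $\langle\cdot\rangle$ be the posterior just before $v_j$ is revealed. Conditionally on $y,v_1,\dots,v_{j-1}$, it is the posterior of a bank with some prior on $\mathcal B$, so Lemma 4 applies.

Let $\ell_x$ be the density of $v_j$ in (3) relative to $\gamma=\mathcal N(0,I_L)$, and put $\bar\ell=\langle\ell_x\rangle$. Revealing $v_j$ changes $\mathsf E\langle f\rangle$ by
$$\mathsf E\Big\langle f\int\bar\ell\,\Big[\prod_{a=1}^n\Big(1+\frac{\ell_{x^a}-\bar\ell}{\bar\ell}\Big)-1\Big]d\gamma\Big\rangle.\tag{7}$$

We have $|\log\ell_x(v)|\le C(L/N)\big(1+(v\cdot x)^2/|x|^2\big)$. So for each fixed $k$ and small $L/N$, the moment norms under $\gamma$ satisfy $\|\ell_x-1\|_k\le CL/N$ and $\|1/\ell_x\|_k\le C$. By Jensen's inequality the same bounds hold for $\bar\ell$.

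Expand the product in (7). The linear terms integrate to zero. By Hölder's inequality, terms of degree three or more are $O((L/N)^3)$. Replacing $1/\bar\ell$ by $1$ in the quadratic terms causes an error of the same order. What remains is a sum of centered versions of the Gaussian integral
$$\int\ell_{x^a}\ell_{x^b}\,d\gamma=\Big(1-\frac{\lambda_j^2(x^a\cdot x^b)^2}{N^2}\Big)^{-1/2}=1+\frac{\lambda_j^2}{2N^2}W(x^a,x^b)+O\Big(\frac{L^4}{N^4}\Big).$$
Lemma 4 thus bounds (7) by $C(L^{3/2}/N^2+L^3/N^3)$. Summing over $j$, all the $v_j$ together change the replica law by at most $CL^{3/2}/N$.

It remains to remove $y$. Estimate $\tau$ by $\hat\tau=(|z|^2-L)_+/(NE)$. Then $\mathsf E|\hat\tau-\tau|\le C\sqrt L/N$. By Lemma 2, drawing $y$ from $p_{\hat\tau}$ instead of $p_\tau$ changes the law of $(x,y,z)$ by at most $C\sqrt{L/N}$. After this change $y$ is independent of $x$ given $z$, so the replica law is $\mathcal P^n_E$. Together with Lemmas 1 and 3, this proves (1).

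### E. General entries and average over the matrix

*End of the proof of Theorem 1.* For $|f|\le1$, write
$$\mathsf E[\langle f\rangle\mid H]=\int Z^{1-n}\,\mathsf E_{\rm prior}\Big[f\prod_{a\le n}w^a\Big]dy,$$
where $w^a$ is the likelihood of $(x^a,u^a)$ and $Z$ is its prior mean. Differentiate four times in $H_{\mu k}$. The result is a finite sum, with coefficients depending only on $n$, of terms
$$N^{-2}\,\mathsf E\Big[\Big\langle f\prod_{a\le n+4}(x_k^a)^{j_a}\frac{\rho^{(j_a)}}{\rho}(y_\mu|u^a_\mu+\eta^a_\mu)\Big\rangle\Bigm|H\Big],\qquad\sum_aj_a=4 .$$
Each replica, jointly with $y$, has the law of the true input and output. Hölder's inequality and (A1) therefore bound each term by $B\,\mathsf Ex_k^4/N^2$, uniformly in $H$. Replace the entries of $H$ by Gaussians one at a time. Three moments agree, so Taylor's formula gives the stated extra term. ∎

*Proof of Corollary 1.* The optimal success probability is $\mathsf E\max_x\nu(x)$, where $\nu$ is the posterior. The empirical law $\hat\nu$ of $n$ replicas satisfies $\mathsf E\sum_x(\hat\nu(x)-\nu(x))^2\le1/n$. The two success probabilities therefore differ by at most $2n^{-1/2}+d(\mathcal P^n,\mathcal P_E^n)$. Let $N\to\infty$ and then $n\to\infty$. ∎

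*Proof of Corollary 2.* Subsection F shows that (A1)–(A3) hold for every $H'$, with a constant depending only on $\sigma$. Since $\mathsf E|u|^2\le\Lambda\|H'\|_F^2/N$, condition (A4) holds outside an event of probability $O(1/N)$.

Let $\xi$ be $u$ plus the noise. Its Fisher information is $J=NE$. Integration by parts gives
$$J\ge\mathsf E\big[2\operatorname{div}\phi(\xi)-|\phi(\xi)|^2\big]$$
for Lipschitz fields $\phi$, with equality at $\phi=g$. Use the field $g$ belonging to $H'$ as a test field for $H'+Y$. The change in $\xi$ has mean square at most $\Lambda\|Y\|_F^2/N$. By (A2), $g$ is $B$-Lipschitz and $\operatorname{div}g$ is $B\sqrt N$-Lipschitz. Hence
$$J(H'+Y)\ge J(H')-C\|Y\|_F-C\|Y\|_F^2/N .$$
By symmetry and subdivision, $J$ is $C$-Lipschitz. Gaussian concentration shows that every moment norm of $E-\bar E$ is $O(1/N)$.

Replacing $E$ by $\bar E$ changes the law of $(x,z)$ by at most $\sqrt{PL|E-\bar E|}$. Now apply Lemma 1 and average (1) over $H'$. ∎

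### F. Verification of regularity

We prove Proposition 1. Condition (A1) is immediate. We first treat cases (a) and (c). In this subsection $\langle\cdot\rangle$ is the posterior of $u$ given $y$ and $\eta$. It satisfies the Poincaré inequality and Herbst's bound with constant $\sigma^2$ in (a), and $\Lambda^3$ in (c).

*Condition (A2).* Let $\psi_\mu=(\rho'/\rho)(y_\mu|u_\mu+\eta_\mu)$ and $\tilde\psi=\psi-\langle\psi\rangle$. The derivatives $\psi'_\mu$ and $\psi''_\mu$ are bounded. We have
$$-\nabla^2V_y=\operatorname{diag}\langle\psi'\rangle+\langle\tilde\psi\tilde\psi^T\rangle,$$
which has bounded operator norm by Poincaré.

Let $Y$ be symmetric with $\|Y\|_F=1$, and put $\Psi=\sum_\mu Y_{\mu\mu}\psi'_\mu+\tilde\psi^TY\tilde\psi$. Then
$$-\operatorname{tr}(Y\partial_c\nabla^2V_y)=\sum_\mu Y_{\mu\mu}c_\mu\langle\psi_\mu''\rangle+2\sum_\mu c_\mu\langle(Y\tilde\psi)_\mu\psi'_\mu\rangle+\operatorname{Cov}(\Psi,c\cdot\psi).$$
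The covariance bound gives $\langle|Y\tilde\psi|^2\rangle\le C$. This bounds the second term and, by Poincaré, $\operatorname{Var}\Psi$. Cauchy–Schwarz then bounds the first and third terms.

*Condition (A3), case (a).* The vector $\xi$ has a log-concave density $e^{-U}$, and $g=\nabla U$ with $0\preceq\nabla^2U\preceq\sigma^{-2}I$. The Gaussian Poincaré inequality handles fixed inputs. Since $\nabla|g|=(\nabla^2U)e$, Brascamp–Lieb gives
$$\operatorname{Var}_{p_0}|g|\le\mathsf E\,e^T(\nabla^2U)e\le\sigma^{-2}.$$
If the Hessian is singular, add $\epsilon|\xi|^2$ to the potential and let $\epsilon\downarrow0$.

*Condition (A3), case (c).* Let $y^\nu$ be $y$ with coordinate $\nu$ flipped. The flip changes $\psi_\nu$ by $\pm1$. It also reweights the posterior by $r_\nu=e^{-y_\nu u_\nu}/\langle e^{-y_\nu u_\nu}\rangle$. With $e=e(y)$,
$$|g(y)|-|g(y^\nu)|\le e\cdot(g(y)-g(y^\nu))\le|\operatorname{Cov}(e\cdot\psi,r_\nu)|+|e(y)_\nu| .$$
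Herbst's bound gives $\langle r_\nu^2\rangle\le C$. Poincaré then gives $\operatorname{Var}(\sum_\nu c_\nu r_\nu)\le C$ for unit $c$. By duality, the squares of the right sides sum to at most $C$. The one-sided Efron–Stein inequality proves (A3) for fixed inputs. This suffices for (2), and the prior's Poincaré inequality then bounds $\operatorname{Var}F(u)$. The remaining half of (A3) follows.

*Condition (A4).* At $\eta=0$ we have $\mathsf E[g\cdot y]=\sum_\mu\partial_{\eta_\mu}\mathsf Ey_\mu$. This equals $N$ in (a). In (c) it equals $\frac12\sum_\mu\mathsf E\operatorname{sech}^2(u_\mu/2)$, which is at least $cN$ because $\mathsf Eu_\mu^2\le\Lambda^3$. Since $\mathsf E|y|^2\le CN$, Cauchy–Schwarz bounds $E$ below.

*Case (b).* Write the noise as $H'\omega/\sqrt N+w_1+w_2$. Here $\omega,w_1,w_2$ are independent centered Gaussians with covariances $I$, $\Lambda^2I-H'H'^T/N$ and $(\sigma^2-\Lambda^2)I$. The log-density of $x'_k+\omega_k$ has second derivative
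$$\operatorname{Var}(x'_k\mid x'_k+\omega_k)-1\le0 .$$
So $H'(x'+\omega)/\sqrt N+w_1$ is log-concave, and $p(y|\eta)$ is of type (a) with noise $w_2$. In particular $g$ is Lipschitz, which also gives the fixed-input part of (A3) for the original noise. ∎

### G. Sharpness of the exponent

In the Gaussian system, $\Gamma=(\sigma^2I+H'H'^T/N)^{-1}$ and $E=\operatorname{tr}\Gamma/N$. If $x_0$ is the true block, the log-likelihood is, up to a constant,
$$X(x)=r\cdot x-\tfrac12x^TGx,\qquad G=H^T\Gamma H/N,\qquad r=Gx_0+G^{1/2}\zeta .$$
The bank with parameter $E'$ is the case $G=E'I$.

Put $\chi=\mathsf E\operatorname{tr}\Gamma^2/N$. Both $\bar E$ and $\chi\ge\bar E^2$ are bounded above and away from zero. Gaussian moments give
$$\mathsf EG=\bar EI,\qquad \mathsf E\operatorname{tr}(G-\bar EI)^2=\chi L(L+1)/N+L\operatorname{Var}E .$$
Bernstein's inequality on a net of the unit sphere [18] shows that every moment norm of $\|G-\bar EI\|$ is $O(\sqrt{L/N})$.

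Let $\varphi$ have three bounded derivatives on $[0,\infty)$. For $L\to\infty$ and $L/N\to0$ we obtain
$$\mathsf E\operatorname{tr}\varphi(G)=L\varphi(\bar E)+\big(\tfrac12\chi\varphi''(\bar E)+o(1)\big)\frac{L^2}N,\qquad\operatorname{Var}\operatorname{tr}\varphi(G)=O(L/N).\tag{8}$$
The mean follows from Taylor's formula. For the variance, note that $\|\Gamma H'\|\le C\sqrt N$, so $\Gamma$ is $CN^{-1/2}$-Lipschitz in $H'$ for the Frobenius norms. The gradient of $\operatorname{tr}\varphi(G)$ in $(H,H')$ thus has norm at most $C\sqrt{L/N}\,(1+\|H\|^2/N)$, and Poincaré applies.

*Proof of Theorem 2.* Put $\theta=L^{-1/2}+L/N$. Under the hypotheses, $\theta=o(\min\{1,L^{3/2}/N\})$.

First take the prior $\mathcal N(0,sI)$. Given $G$, the difference $x^1-x^2$ has law $\mathcal N(0,2R_s)$, where $R_s=(G+I/s)^{-1}$. Define
$$T=|x^1-x^2|^2/2,\qquad t_s=\mathsf E\operatorname{tr}R_s,\qquad E_s=L/t_s-1/s .$$
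By (8) and the Berry–Esseen theorem, $\Pr(T\le t_s)=\frac12+O(\theta)$ in the vector channel. In the bank with parameter $E'$, the same probability is
$$\Phi\big(t_s(E'-E_s)/\sqrt{2L}\big)+O(\theta),$$
where $\Phi$ is the normal distribution function. Formula (8) also gives
$$E_s=\bar E-\frac{\chi+o(1)}{\bar E+1/s}\cdot\frac LN .$$
Thus $E_{P/4}$ and $E_{P/2}$ differ by at least $cL/N$. Whatever $E'$ is, the two probabilities differ by at least $c\min\{1,L^{3/2}/N\}$ for one $s\in\{P/4,P/2\}$.

Now take the equal mixture of these two priors, and regard $s$ as a hidden label. Let $\epsilon$ be the distance between the resulting pair laws. Thresholding $|x|^2$ recovers the label of a replica with error probability $O(1/L)$. In the vector channel, thresholding $|r|^2$ recovers it with error probability $O(\theta)$, because $r\sim\mathcal N(0,sG^2+G)$ given $s$ and $G$. Two replicas therefore have different labels with probability $O(\theta)$ in the vector channel, and at most $\epsilon+O(\theta)$ in the bank.

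In either channel, this probability bounds the distance between the pair law and the average of the two Gaussian pair laws. To see this, draw one sample from each component posterior, and select either by the sampled label or by the true label.

Consider the event that the thresholded label of $x^1$ is $s$ and that $T\le t_s$. For the value of $s$ found above, it gives
$$2\epsilon+O(\theta)\ge\tfrac c2\min\{1,L^{3/2}/N\}.$$
Finally, condition the prior on $\mathcal B$. By Lemma 1 this changes both pair laws by $O(1/L)$. ∎

### H. Mismatched block prior

*Upper bound in Theorem 3.* We may assume $L^2\le N$ and $N$ large. Fix $H'$, the true block $x_0$, and a test function $f$ with $|f|\le1$. Put $b=x-x_0$. Diagonalize $\Gamma$ and call its eigenvalues $N\epsilon_\mu^2$. The log-likelihood ratios of the vector channel and of the bank with parameter $E$ are sums of the respective terms
$$\epsilon_\mu w_\mu(h_\mu\cdot b)-\tfrac12\epsilon_\mu^2(h_\mu\cdot b)^2,\qquad\epsilon_\mu(h_\mu\cdot b)-\tfrac12\epsilon_\mu^2|b|^2 .$$
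Here $w_\mu\in\mathbb R$ and $h_\mu\in\mathbb R^L$ are independent standard Gaussians.

Exchange the terms one at a time. For either choice, $\mathsf E\langle f\rangle$ is even in $\epsilon_\mu$. The second derivatives at zero agree, because $\mathsf Ew_\mu^2=1$ and $\mathsf E(h_\mu\cdot b)^2=|b|^2$.

The first two $\epsilon_\mu$-derivatives of either term have moment norms $O(\sqrt L)$ and $O(L)$. Its exponential and the reciprocal have bounded moment norms. By Hölder's and Jensen's inequalities, the fourth derivative of $\mathsf E\langle f\rangle$ is therefore $O(L^2)$. Each exchange costs $O(L^2/N^2)$, for a total of $O(L^2/N)$.

In the bank, integration by parts bounds $|\partial_E\mathsf E\langle f\rangle|$ by $CL$. Replacing $E$ by $\bar E$ thus costs only $O(L/N)$.

*Lower bound in Theorem 3.* Fix a small $s>0$. Let $(a_j,\xi_j)$ be a Poisson process on $(0,\infty)\times\mathbb R^L$ with intensity $a^{-3/2}da\otimes\mathcal N(0,2sI)$. Its total weight $S_0=\sum_ja_j$ is almost surely positive and finite. For a constant $w$ chosen below, postulate the unnormalized prior
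$$w\,\mathcal N(0,sI)+\sum_ja_j\delta_{\xi_j}.$$

Fix the data $(r,G)$. The unnormalized posterior mass of the continuous part is
$$w\det(I+sG)^{-1/2}e^{r^TR_sr/2}.$$
By the Poisson mapping theorem, $(a_je^{X(\xi_j)},\xi_j)$ is a Poisson process with intensity $Za^{-3/2}da\otimes\mathcal N(R_sr,2R_s)$, where
$$Z=\int e^{X/2}\,d\mathcal N(0,2sI)=\det(I+sG)^{-1/2}e^{r^TR_sr/4}.$$
By scaling, its total weight has the law of $Z^2S_0$. The posterior log-odds of the atomic part therefore have the law of
$$\log S_0-\log w-\tfrac12\log\det(I+sG).$$
This does not depend on $r$.

By (8), the quantity
$$\Omega=L\log(1+s\bar E)-\mathsf E\log\det(I+sG)$$
is of order $L^2/N$ and tends to infinity, while the log-determinant has bounded variance. Choose
$$\log w=\Omega/4-\tfrac L2\log(1+s\bar E).$$
Up to terms bounded in probability, the log-odds are $\Omega/4$ in the vector channel and $-\Omega/4$ in the bank. The posterior sample is thus an atom with probability tending to one in the first case, and to zero in the second.

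Averaged over the Poisson process, the sample given $(r,G)$ is a mixture of $\mathcal N(R_sr,R_s)$ and $\mathcal N(R_sr,2R_s)$. Since $R_s\preceq sI$ and $|r|\le C\sqrt L$ with probability tending to one, a sufficiently small $s$ puts the sample in $\mathcal B$ with probability tending to one in both channels.

Choose a realization of the process for which the sum of these exceptional probabilities tends to zero. Restrict the postulated prior to $\mathcal B$ and normalize it. This changes each sampling law by $o(1)$, so the set of atoms shows that $\delta(\pi,\pi')\to1$. ∎

## V. Conclusion

For a matched detector, Gaussian block signatures and regular interference, microscopic decoupling holds in total variation for every prior of bounded peak power on $o(N^{2/3})$ inputs. In the Gaussian system this range is optimal, and it shrinks to $o(N^{1/2})$ when the block prior may be mismatched. Our verification of regularity does not cover binary interferers at low noise, and we have not determined the optimal rate for $L$ below $\sqrt N$.
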